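\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Null Controllability of the 2D Heat Equation\\ with Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the equation $\rho(x)\theta_t=\dv(a(x)\nabla\theta)$ on a bounded connected Lipschitz domain of the plane is null controllable in any time and from any nonempty open set. The density $\rho$ and the symmetric matrix $a$ are independent of time, measurable, and bounded above and below. No regularity is assumed. The flat parameterization available for constant coefficients is replaced by local meromorphic ones, whose poles are counted by means of non-intersecting paths.
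\end{abstract}

\section{Introduction}

In dimension two or more, the null controllability of the heat equation is usually proved by Carleman estimates \cite{LR,FI}. These require Lipschitz diffusion coefficients, possibly with jumps across smooth interfaces \cite{DOP,LRR}. On Lipschitz domains, the result of \cite{AEWZ} for the Laplacian assumes local star-shapedness. Some regularity is needed in dimension three, where a H\"older continuous coefficient may have a compactly supported eigenfunction \cite{Fi}. In dimension one none is needed, as Alessandrini and Escauriaza showed \cite{AE}.

The flatness approach of Martin, Rosier and Rouchon avoids Carleman estimates by writing the temperature as an entire function of $\partial_t$ applied to a boundary trace. It covers the rectangle and cylinders with constant coefficients \cite{MRR1,MRR2}, and the interval with measurable coefficients \cite{MRR3}. This leaves the 2-D equation with measurable coefficients. There, each eigenfunction has the unique continuation property \cite{BN,Al}, so approximate controllability holds. But the quantitative planar methods, such as \cite{LMNN,LS}, deal with one real solution of an elliptic equation and do not apply to sums of eigenfunctions.

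We settle this case. Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain and $\omega\subset\Omega$ a nonempty open set. Consider
\begin{equation}\label{eq:heat}
\rho(x)\theta_t=\dv\bigl(a(x)\nabla\theta\bigr)+1_\omega u\quad\text{in }(0,T)\times\Omega,\qquad \theta(0)=\theta_0,
\end{equation}
with the homogeneous Dirichlet or Neumann condition. We assume only that $a=a^t$ and $\rho$ are real and measurable, and that for some $\kappa\ge1$
\begin{equation}\label{eq:ell}
\kappa^{-1}I\le a\le\kappa I,\qquad \kappa^{-1}\le\rho\le\kappa .
\end{equation}
We prove (Theorem~\ref{thm:main}) that for all $T>0$ and $\theta_0\in L^2(\Omega)$ some $u\in L^2((0,T)\times\omega)$ gives $\theta(T)=0$. Unlike the control of \cite{MRR1}, ours is not explicit.

The proof shows that frequencies of size $\lambda_k=1.01^k$ are observed in a time $T_k$ with $\sum T_k<\infty$. Section~\ref{sec:three} gives a three-disc inequality for vector-valued solutions, which misses this goal by a power of $k$. Sections~\ref{sec:paths} and~\ref{sec:flat} continue eigenfunctions from a disc to a larger one by a meromorphic function of the eigenvalue. The number of poles is proportional to the area of the disc, and almost independent of the required precision. In Section~\ref{sec:null} we compose these continuations along a tree of small area that passes close to every point.

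In the sequel $L=\dv(a\nabla\cdot)$, and $A=-\rho^{-1}L$ is self-adjoint on $L^2(\rho\,dx)$. We write $\|\cdot\|_E$ for the $L^2$ norm on $E$, $\avg_E$ for the mean value, $B_r=B(0,r)$ and $\Omega(x,r)=\Omega\cap B(x,r)$. Until the proof of Theorem~\ref{thm:main}, the constants $C,c>0$ depend only on $\kappa$ and on the geometry. We use freely the estimates of Caccioppoli, De Giorgi--Nash--Moser and Meyers, and the three following facts.

\emph{(F1) Isothermal coordinates} \cite{BN,AIM}. For real $u\in H^1_{\rm loc}$ there is a symmetric uniformly elliptic $\tilde a$ with $\det\tilde a=1$ and $\tilde a\nabla u=a\nabla u$: in an orthonormal frame starting with the direction of $\nabla u$, change the last entry of $a$. Hence there is a $C$-quasiconformal map $\chi$, depending on $u$, such that
\[
\Delta(u\circ\chi^{-1})=J\cdot(Lu)\circ\chi^{-1},\qquad J=\det D\chi^{-1}.
\]
Once normalized, $\chi^{\pm1}$ are quasisymmetric and locally H\"older, have Jacobians in $L^{1+c}_{\rm loc}$, and change Dirichlet integrals by a bounded factor, all with uniform bounds.

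\emph{(F2) Charts.} Let $R$ be given, $x\in\overline\Omega$ and $r\le r_0$. A bi-Lipschitz flattening, an odd or even reflection and a dilation turn solutions in $\Omega(x,Cr)$ into solutions in $B_R$ of an equation of the same type, with $A$ replaced by $r^2A$. The values on $B_1$ come from $\Omega(x,r)$, and those on $B_{R_1}$ cover $\Omega(x,2r)$. The number $R_1\ge2$ and the new $\kappa$ do not depend on $R$.

\emph{(F3) Isotropic approximation} \cite{MS}. Every $a$ satisfying \eqref{eq:ell} is a $G$-limit of scalar conductivities with values in $[c,C]$.

\section{A three-disc inequality}\label{sec:three}

We first show that the gradient of a strictly superharmonic function is rarely small. For a vector field $g$ and a square $Q$ of side $s$, set
\[
w(Q)=\avg_{3Q}|g|,\qquad e(Q)=s^{-1}\avg_{3Q}|g-\avg_{3Q}g|.
\]

\begin{lem}\label{lem:small}
There are absolute constants $C,\gamma>0$ such that, if $\Phi\in C^1(3Q)$, $-\Delta\Phi\ge1$ and $g=\nabla\Phi$, then for all $t>0$
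\[
|\{z\in Q:|g(z)|\le t\}|\le C|Q|\,e(Q)^{1/2}\bigl(t/w(Q)\bigr)^\gamma .
\]
\end{lem}

\begin{proof}
Write $w,e$ for $Q$, and $s',w',e'$ for a dyadic subsquare $Q'$. Testing $\Delta\Phi$ against a cutoff shows that its mass on $\frac52Q$ is at most $C|Q|e$. In particular $e\ge c$. On $2Q$, the field $g$ is the gradient of the potential of this measure, plus a harmonic field with gradient $O(e)$. Therefore
\[
H(z):=e+\sup_{z\in Q'\subsetneq Q}\frac1{s'}\bigl(\avg_{3Q'}|g-g(z)|^{3/2}\bigr)^{2/3}
\]
is dominated by $e$, the maximal function and the maximal Beurling transform of the measure. So $|\{H>Me\}|\le C|Q|/M$ for all $M>0$.

For $\ep=2^{-i}$, $i\ge1$, consider the maximal squares $Q'$ with $w'\le\ep w$. Put $m_\ep=\min(H,\ep w/s')$ on each of them, and $m_\ep=0$ elsewhere. If $\gamma\le1/2$, then
\begin{equation}\label{eq:stop}
e'^{1/2}w'^{-\gamma}\le Cm_\ep^{1/2}(\ep w)^{-\gamma}\quad\text{on }Q'.
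\end{equation}
Indeed $e'\le2\min(H,w'/s')$, which suffices if $w'\ge\ep w/2$. Otherwise the parent $\tilde Q$ of $Q'$ satisfies $\ep w/2\le w(\tilde Q)-w'\le Cs'H$, and \eqref{eq:stop} follows from $e'\le2w'/s'$.

Next let $E_\ep=\{H\le Me,\ m_\ep\ge e/M\}$ and $Z_\ep=\{z\in3Q:\ep w/2\le|g|\le C_M\ep w\}$, with $C_M$ large. If $z\in E_\ep\cap Q'$, then $s'\le M\ep w/e$ and $|g(z)|\le(1+M^2)\ep w$. So either $z\in Z_\ep$, or $|g(z)|<\ep w/2$. In the second case $s'\ge c\ep w/(Me)$. Apart from boundedly many $\ep$, we then have $\tilde Q\ne Q$. On $3\tilde Q$ the mean of $|g|$ exceeds $\ep w$ and its $L^{3/2}$ mean is $O_M(\ep w)$, so $Z_\ep$ fills a fixed portion of $3\tilde Q$. These squares have comparable sizes, and the $Z_\ep$ have bounded overlap. Thus $\sum_\ep|E_\ep|=O_M(|Q|)$.

Combining this with the weak bound on $H$, for each $\delta>0$ we find an absolute $\ep_0>0$ and some $\ep\ge\ep_0$ with $\int m_\ep^{1/2}\le\delta|Q|e^{1/2}$. Take $\delta$ small, then $\gamma$ with $\ep_0^{-\gamma}\le2$. By \eqref{eq:stop},
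\[
\sum|Q'|e'^{1/2}w'^{-\gamma}\le|Q|e^{1/2}w^{-\gamma}.
\]
The lemma is trivial if $w\le t/\ep_0$, since $e\ge c$. Otherwise the $Q'$ cover $\{|g|\le t\}\cap Q$ and $w'\le w/2$. We conclude by induction on $\lceil\log_2(w/t)\rceil$.
\end{proof}

In the next inequality a real scalar potential costs a power less than one, and an arbitrary coupling costs almost its first power. Weights with many logarithmic peaks go back to \cite{DF}.

\begin{prop}\label{prop:three}
There are $R>R_1$ and $\alpha,\beta\in(0,1)$ with the following property. If $\lambda\ge C$, $\mu\in[-\lambda,\lambda]$, $0\le W\le\lambda$, and $F\in H^1(B_R;\R^n)$ satisfies $|LF+\mu\rho F|\le W|F|$, then
\[
\|F\|_{B_{R_1}}\le e^{W\log^{12}\lambda+\lambda^\beta}\,\|F\|_{B_1}^\alpha\|F\|_{B_R}^{1-\alpha}.
\]
The constants do not depend on $n$.
\end{prop}

\begin{proof}
Let $\eta>0$ be a small absolute constant, $K=\log\lambda$ and $\fm=WK+\lambda^{1-c\eta}$, with $c\le1$ from (F1). It suffices to prove
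\begin{equation}\label{eq:add}
\|F\|_{B_{R_1}}\le e^{CN}\|F\|_{B_1}+2^{-N}\|F\|_{B_R}\qquad\text{for }\fm K^{10}\le N\le\lambda^{1+\eta}.
\end{equation}
Larger $N$ are reached by increasing $\lambda$, and one then optimizes in $N$. Two large constants $m_0$ and $m$ will be chosen, in this order.

\emph{Step 1: a random projection.} The function $U=|F|$ is continuous and $LU\ge-C\lambda U$. Let $\xi$ be a standard Gaussian vector, and set
\[
u=\xi\cdot F,\qquad \tau=\lambda^{-3m},\qquad \tilde U=|u|+\tau U,\qquad V=|Lu|/\tilde U,
\]
with $0/0=0$. At each point, $Lu+\mu\rho u$ is a multiple of $u$ by a factor of modulus at most $W$, plus an independent Gaussian of standard deviation at most $WU$. Hence $\mathbb E(V-\kappa\lambda)_+\le CWK$. Fix a large $q$. By Markov's inequality and a union bound, we can choose $\xi$ so that
\begin{gather}
\|(V-\kappa\lambda)_+\|_{L^1}\le CWK,\qquad \|Lu/U\|_{L^q}\le C\lambda,\label{eq:xi1}\\
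\sup_{B_{r/2}}\tilde U\le C\lambda\|F\|_{B_r}\quad(r=1,R),\qquad \max_Q\tau U\le\max_Q|u|,\label{eq:xi2}
\end{gather}
the last for all squares $Q$ of a grid of side $\lambda^{-m}$ that meet $B_{R/2}$.

Pass to the coordinate $z=\chi(x)$ given by (F1) for $u$, with $\chi(0)=0$ and $\chi(1)=1$, keeping the names $u,U,\tilde U$. Choose $r_1$, $r_2$ and then $R$ so that $B_{2r_1}\subset\chi(B_{1/2})$, $\chi(B_{R_1})\subset B_{r_2}$ and $B_{8r_2}\subset\chi(B_{R/2})$. Let
\[
\cA=\{r_1\le|z|\le8r_2\},\qquad \cA_0=\{2r_1\le|z|\le4r_2\}.
\]
By \eqref{eq:xi1} and $J\in L^{1+c}$, there are $p>1$ and $\cV\ge0$ supported in $\cA$ such that
\begin{equation}\label{eq:lap}
|\Delta u|\le(\lambda^{1+\eta}+\cV)\tilde U\ \text{ in }\cA,\qquad \|\cV\|_{L^1}\le C\fm,\qquad \|\cV\|_{L^p}\le\lambda^C.
\end{equation}

\emph{Step 2: the weight.} Let $\varrho_0(z)$ be the largest $s\le\lambda^{-(1-\eta)/2}$ with $\int_{B(z,s)}\cV\le K^{-5}$. Put $h=\lambda^{-m_0}$ and $\varrho_1=\max(\varrho_0,h)/K$. These functions are $1$-Lipschitz. Covering the dyadic level sets of $\varrho_1$ by discs gives $\int_\cA\varrho_1^{-2}\le C\fm K^8$.

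Let $\ell=\lambda^{-1/2-\eta}$ and $t=\lambda^{3/4}$. Let $\mathcal Q$ be the family of squares of a grid of side $\ell$ containing a point of $\cA_0$ where $\varrho_1\ge10\ell$. For $\vartheta\in[0,1]^{\mathcal Q}$ define
\[
\varrho=\min\Bigl(\varrho_1,\ \min_{Q\in\mathcal Q}\bigl(\ell^{\vartheta_Q}+\dist(\cdot,Q)\bigr)\Bigr),\qquad b=C_1\varrho^{-2}1_\cA\,dz,\qquad \Phi=N\log|z|-\frac1{2\pi}\log|\cdot|*b,
\]
where $C_1$ is a large absolute constant. In $\cA$ we have $-\Delta\Phi=C_1\varrho^{-2}\ge\lambda^{1-\eta}$, and the mass of $b$ is at most $C\lambda^{1+2\eta}$. Let $\psi:\R\to[0,1]$ be continuous, equal to $1$ on $[0,t]$ and to $0$ on $[2t,\infty)$. By Brouwer's theorem we can choose $\vartheta$ so that $\vartheta_Q=\psi(\min_Q|\nabla\Phi|)$ for all $Q$. Then
\begin{equation}\label{eq:alt}
\varrho(z)\le10\ell\quad\text{or}\quad|\nabla\Phi(z)|\ge t,\qquad z\in\cA_0.
\end{equation}

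We count the squares with $\vartheta_Q>0$. Let $g=\nabla\Phi$. As $\sum_Q|Q|e(Q)\le CK\lambda^{1+2\eta}$, the squares with $\ell e(Q)\ge t$ have total area at most $\lambda^{-1/5}$. On the others, $|\Delta\Phi|\le C\ell^{-2}$ in $3Q$ and $\min_Q|g|\le2t$ give $|g|\le Ct$ in $Q$. By Lemma~\ref{lem:small} for $\Phi/\lambda^{1-\eta}$, their area is at most $C\lambda^{3\eta/2-\gamma/5}$. For small $\eta$ there are thus at most $\lambda^{1-2\eta}$ squares with $\vartheta_Q>0$, and each adds at most $CK$ to the mass of $b$. Hence
\begin{equation}\label{eq:Phi}
b(\C)\le C\fm K^8,\qquad \bigl|\Phi-N\log|z|\bigr|\le C\fm K^9\ \text{ in }\cA.
\end{equation}
Also $|\nabla\Phi|\le\lambda^{2m_0+2}$. We choose $m$ so that $\Phi\circ\chi$ varies by at most $1$ on the squares of \eqref{eq:xi2} mapped into $\cA$.

We claim that
\begin{equation}\label{eq:max}
\sup_\cA\tilde Ue^{-\Phi}\le e^{K^2}\sup_{\cA\setminus\cA_0}\tilde Ue^{-\Phi}.
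\end{equation}
With \eqref{eq:xi2} and \eqref{eq:Phi}, this gives \eqref{eq:add}. Suppose that \eqref{eq:max} fails, and normalize its left side to be $1$.

\emph{Step 3: points of concentration.} Let $f=\cV\tilde Ue^{-\Phi}$. We show that
\begin{equation}\label{eq:f}
\int_{B(z,\varrho(z))}f\le K^{-5}\qquad\text{for all }z\in\cA.
\end{equation}
This is clear if $\varrho_0(z)\ge h$, and near $\partial\cA$, where $\tilde Ue^{-\Phi}\le e^{-K^2}$. In the remaining case $b(B(z,h))\ge K^2$. Fix a small absolute $\ep$. Let $s\ge h$ be the largest radius with $b(B(z,s))\ge K^2(s/h)^\ep=:\nu$, and let $M=2^{1/\ep}$. Then $s\le h\lambda^{2/\ep}$, and $b(B(z,s'))\le\nu(s'/s)^\ep$ for $s'\ge s$.

For $z'\in B(z,h)$ and $|z''-z|=r\in[Ms,2Ms]$, consider $\int\log\frac{|z'-\zeta|}{|z''-\zeta|}\,db(\zeta)$. The part $|\zeta-z|\le s$ is at most $\nu\log(4/M)$. The part $|\zeta-z|\ge4Ms$ is at most $C\nu$. For the rest, use $|z''-\zeta|\ge|r-|\zeta-z||$ and average in $r$: it is at most $C\nu$ for some $r$, uniformly in $z'$ and $z''$. These constants are absolute. So if $\ep$ is small and $m_0$ is large, $\Phi(z'')\le\Phi(z')-K^2$, and $\chi^{-1}(B(z,r))$ has diameter at most $1/\lambda$.

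On this small set, the maximum principle for $U$, and then for $u$ with \eqref{eq:xi1}, gives $\sup_{B(z,r)}\tilde U\le\lambda^C\sup_{\partial B(z,r)}\tilde U$. Thus $\tilde Ue^{-\Phi}\le\lambda^Ce^{-K^2}$ on $B(z,h)$, and \eqref{eq:f} follows.

\emph{Step 4: the gradient.} Let $X(z)=\avg_{B(z,\varrho/4)}|\nabla u|e^{-\Phi}$, where $\varrho=\varrho(z)$. For $s\in[\varrho/8,\varrho/4]$, let $H$ be harmonic in $B(z,s)$ and equal to $\Phi$ on the boundary, and let $H^*$ be its conjugate. Then $0\le\Phi-H\le CC_1$, and $(\Phi-H)(z)\ge cC_1$. Apply the Cauchy--Pompeiu formula to $e^{-H-iH^*}\partial u$ and average in $s$. For almost every $z$,
\begin{equation}\label{eq:grad}
|\nabla u(z)|e^{-\Phi(z)}\le Ce^{-cC_1}X(z)+C'\int_{B(z,\varrho/4)}\frac{\lambda^{1+\eta}+f(\zeta)}{|z-\zeta|}\,d\zeta ,
\end{equation}
where only $C'$ depends on $C_1$. Put $v=K^{-5}/\varrho+\lambda^{1+\eta}\varrho$. Averaging \eqref{eq:grad} and using \eqref{eq:f}, we get for large $C_1$
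\[
(X/v)(z)\le\tfrac12\sup_{B(z,\varrho/4)}X/v+C.
\]
Near the circles $|z|=3r_1/2$ and $|z|=6r_2$, interior estimates on discs of radius $\lambda^{-2m_0-2}$ give $X/v\le\lambda^Ce^{-K^2}$. Hence $X\le Cv$ between these circles.

\emph{Step 5: descent.} Let $z\in\cA_0$, and let $d$ be the smallest radius with $\sup_{B(z,d)}|\Phi-\Phi(z)|=1$. As $C_1$ is large, $d\le\varrho/4$. On $B(z,\varrho/2)$, the function $\Phi$ is a potential with gradient $O(1/\varrho)$ plus a harmonic function bounded by $\lambda^C$. On $B(z,\varrho/4)$ we may replace the latter by its Taylor polynomial of degree $CK$. Bernstein's inequality then gives $|\nabla\Phi|\le CK/d$ on $B(z,d)$.

This has two consequences. By \eqref{eq:alt}, $\varrho d\le C\ell^2$. And $|\Phi-\Phi(z)|\ge1/2$ on a portion $cK^{-2}$ of $B(z,d)$, so by superharmonicity $\Phi(z')\le\Phi(z)-cK^{-2}$ for some $z'\in B(z,d)$.

Let $M_u=\sup_\cA|u|e^{-\Phi}$. Integrate \eqref{eq:grad} along segments tending to $[z,z']$. The resulting kernel is logarithmic, so by \eqref{eq:f} and $\|f\|_{L^p}\le\lambda^C$ the contribution of $f$ is $O(K^{-4})$. Therefore
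\[
|u(z)|e^{-\Phi(z)}\le e^{-cK^{-2}}M_u+CK^{-4}+C\lambda^{1+\eta}\ell^2 .
\]
Outside $\cA_0$ the left side is at most $e^{-K^2}$. Hence $M_u\le CK^{-2}$. By \eqref{eq:xi2}, $\tilde Ue^{-\Phi}\le CM_u$ on $\cA_0$. This contradicts the normalization.
\end{proof}

The following consequence holds on $\Omega$, and also on a finite flat cylinder with Neumann conditions.

\begin{lem}\label{lem:window}
Let $\lambda\ge C$, $\mu\in[-\lambda,\lambda]$, $1\le W\le\lambda$ and $S=(A-\mu)/W$. Let $1/\lambda\le r\le\operatorname{diam}\Omega$, let $\mathcal N\subset\overline\Omega$ be $r$-dense, and let $E=\bigcup_{x\in\mathcal N}\Omega(x,r/\log\lambda)$. There is a constant $C_0$ such that, for every integer $N\ge(Wr^2+\lambda^\beta)\log^{C_0}\lambda$ and every $v\in D(A^N)$,
\begin{equation}\label{eq:window}
\|v\|\le e^{N/2}\Bigl(\max_{0\le i<N}\|S^iv\|_E+\|S^Nv\|\Bigr).
\end{equation}
Moreover, for a fixed disc $B$, for $N\ge\lambda^\beta\log^{C_0+1}\lambda$ and for all $w\in H^1$ in the Neumann case,
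\begin{equation}\label{eq:hautus}
\|w\|_{H^1}\le e^N\bigl(\|w\|_B+\|Lw+\mu\rho w\|_{(H^1)'}\bigr).
\end{equation}
\end{lem}

\begin{proof}
Let $v_0=1_{[-1,1]}(S)v$, so that $\|S^i(v-v_0)\|\le\|S^Nv\|$ for $i\le N$. The function $F=(e^{-i}S^iv_0)_{i\ge0}$ takes values in a finite-dimensional subspace of $\ell^2$, and $|LF+\mu\rho F|\le CW|F|$. Apply Proposition~\ref{prop:three} in the charts (F2). Every point is reached from $E$ in $O(\log\log\lambda)$ steps, each doubling the radius or moving a disc of radius comparable to $r$. The final H\"older exponent is at least $\log^{-C}\lambda$, so $\|F\|\le\frac18e^{N/2}\|F\|_E$ for large $C_0$. The components $i\ge N$ of $F$ have norm at most $2e^{-N}\|v\|$ and are absorbed. This is \eqref{eq:window}.

For \eqref{eq:hautus}, take $W=1$, $\mathcal N$ the center of $B$, and $v=1_{[-1,1]}(S)w$. Then $\|w-v\|_{H^1}$ and $\|S^iv\|$, $i\ge1$, are at most $C\lambda\|Lw+\mu\rho w\|_{(H^1)'}$.
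\end{proof}

\section{Disjoint paths fill the cylinder}\label{sec:paths}

Let $\T=\R/2\pi\mathbb Z$ and $\cC=(0,l)\times\T$, with $4\le l\le C$. Assume that $a=I$ and $\rho=1$ for $x_1<1$. We call $x_1=0$ the bottom and $x_1=l$ the top. Let $G_V$ be the Neumann Green function of $-L+\rho+V$, and let $\nu_j\ge cj$, $j\ge1$, be the Neumann eigenvalues of $1-\rho^{-1}L$.

Fix $n$ equally spaced points $p_1,\dots,p_n$ on the bottom, with $n$ large. Fix $J\le Cn^2$ so that $cJ\ge3n^2$. Define $T(z):L^2(\T)\to\C^n$ and $P(z)$ by
\[
T(z)h=\Bigl(\int_{\rm top}G_{z\rho}(p_i,y)h(y)\,dy\Bigr)_{i\le n},\qquad P(z)=\prod_{j\le J}(1+z/\nu_j).
\]
Norms of exterior powers are Hilbert--Schmidt norms. In this section
\[
K=\log n,\qquad \Lambda=n^2K^{-C_2},\qquad \Lambda_0=\Lambda K^{-10},
\]
with $C_2$ a large constant.

\begin{prop}\label{prop:minors}
Let $k\le n$ be odd and $\re z\ge0$. Then $\|{\wedge^k}T(z)\|\le\|{\wedge^k}T(0)\|$ and $\|{\wedge^k}T(0)\|\ge e^{-Ck^2}$. If moreover $k\ge n/K$ and $|z|\le\Lambda_0$, then
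\begin{equation}\label{eq:minors}
|P(z)|\,\|{\wedge^k}T(z)\|\le2e^{\Psi(z)}\|{\wedge^k}T(0)\|,\qquad \Psi(z)=C\Bigl(\re z\,\log K+\frac{|z|}K+\frac{|z|^2}{\Lambda_0}\Bigr).
\end{equation}
\end{prop}

Both $T(z)$ and the $\nu_j$ are continuous under $G$-convergence of $a$ and bounded a.e.\ convergence of $\rho$. By (F3) and mollification we may therefore assume that $a=\sigma I$, with $\sigma$ and $\rho$ smooth and constant near both ends. No constant will depend on this smoothness.

Fix cyclically ordered distinct points $x^1,\dots,x^k$ on the bottom and $y^1,\dots,y^k$ on the top. Put $m(V)=\det G_V(x^i,y^j)$. Since $\|{\wedge^k}T(z)\|^2$ is a sum of integrals of $|m(z\rho)|^2$, we estimate $m$.

Discretize $-L+\rho+V$ by the five-point scheme, with matrix $\mathbf L_V$. As the mesh tends to zero, the eigenvalues converge, and so do the Green functions off the diagonal. We use the classical path expansion of minors \cite{CIM,Fo}. Jacobi's identity and the expansion over permutations give, on the lattice,
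\[
m(V)\det\mathbf L_V=\sum_\gamma\operatorname{sgn}(\gamma)\,c(\gamma)\det\mathbf L_V^\gamma .
\]
Here $\gamma$ runs over the families of $k$ disjoint simple paths joining the $x^i$ to the $y^j$, $c(\gamma)>0$ is the product of their conductances, and $\mathbf L_V^\gamma$ is obtained by deleting their vertices. On the cylinder the paths induce a cyclic shift, which is even because $k$ is odd. So there is a probability on these families such that
\begin{equation}\label{eq:fomin}
m(V)=m(0)\,\mathbb E\,\Theta_\gamma(V),\qquad \Theta_\gamma(V)=\frac{\det\mathbf L^\gamma_V}{\det\mathbf L^\gamma_0}\cdot\frac{\det\mathbf L_0}{\det\mathbf L_V}.
\end{equation}
Let $G^\gamma\le G$ be the Green function with Dirichlet condition on $\gamma$. For $V\ge0$, writing lattice sums as integrals,
\begin{equation}\label{eq:theta}
-\log\Theta_\gamma(V)=\int_0^1\!\!\int V(y)\,(G_{tV}-G^\gamma_{tV})(y,y)\,dy\,dt\ \ge0 .
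\end{equation}
In the same way $m$ decreases when $V$ increases. Letting $V\to\infty$ outside $k$ disjoint corridors, we see that $m(V)$ is at least a product of Green functions of corridors. In particular $m(V)>0$ in the continuum as well.

In the continuum, for $y\in\cC$, let $\Gamma_y$ be the combination of the $G_V(\cdot,y^j)$ that equals $G_V(\cdot,y)$ at $x^1,\dots,x^k$. The first variation of $\log m$ is
\begin{equation}\label{eq:var}
\delta\log m(V)=-\int\Gamma_y(y)\,\delta V(y)\,dy .
\end{equation}

\begin{lem}\label{lem:diag}
Let $n/K\le k\le n$ and $0\le V\le\Lambda$. Then $\Gamma_y(y)\ge0$ for all $y$, and $\Gamma_y(y)\ge c$ outside a set of area $K^{-5}$.
\end{lem}

\begin{proof}
Write $G=G_V$, $u=G(\cdot,y)-\Gamma_y$ and $r=\Lambda^{-1/2}$. Let $D$ be the nodal domain of $u$ containing $y$.

\emph{Step 1: nodal domains.} By the maximum principle, every nodal domain of $u$ in $\overline\cC$ contains a pole. By even reflection, nodal lines enter $\cC$ at each zero on the bottom. So at least $k$, hence at least $k+1$, sectors of alternating signs abut on the bottom. Suppose every nodal domain contained some $y^j$. Then two sectors would belong to the same domain, and an arc joining them would cut off from the top a sector of the opposite sign. This is impossible. So $D$ contains no $y^j$ which is a pole of $u$.

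Thus $G(\cdot,y)-u1_D$ is a positive supersolution, equal to $\Gamma_y$ in $D$. If $B(y,r)\not\subset D$, a negative nodal domain joins $B(y,r)$ to the top. The supersolution is then at least $c$ on a continuum crossing $B(y,2r)\setminus B(y,r)$, and the weak Harnack inequality gives $\Gamma_y(y)\ge c$.

It remains to exclude $B(y,r)\subset D$ for most $y$. We discard the $y$ within $K^{-6}$ of the ends.

\emph{Step 2: a factorization.} Add a point $y^{k+1}$ on the top. Let $v\ne0$ be any real combination of $G(\cdot,y)$ and the $G(\cdot,y^j)$, $j\le k+1$, that vanishes at all $x^i$. Put $\varphi=G(\cdot,y^1)$ and $w=v/\varphi$, which is not constant. As $\varphi$ is a positive supersolution,
\begin{equation}\label{eq:logphi}
\|\nabla\log\varphi\|^2_{B(x,s)}\le C(1+\Lambda s^2).
\end{equation}
Apply (F1) to $w$, with $\chi$ mapping $\cC$ onto a straight cylinder, and reflect evenly to get a torus. In the new coordinate $\Delta w=-2\nabla\log\varphi\cdot\nabla w$ away from the poles. Thus $\bar\partial(\partial w)=b\,\partial w$ with $|b|\le|\nabla\log\varphi|$.

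By the similarity principle, $\partial w$ is locally a holomorphic function times the exponential of a $W^{1,2}$ function. Near the poles of $v$ and $\varphi$, the energy of $w$ diverges at most logarithmically, so the holomorphic factor has at most a simple pole. There are at most $k+1$ such points on the top, and two others, $\chi(y)$ and its mirror image. Near the bottom $b\in L^p$ for some $p>2$, so $w$ is $C^1$. By Rolle's theorem and evenness, $\partial w$ has at least $k$ zeros on the bottom. On a torus there are as many zeros as poles. Hence
\begin{equation}\label{eq:fact}
\log|\partial w|=H+H_1+H_2+\text{const}.
\end{equation}
Here $H$ is the potential of $k-2$ zeros on the bottom and $k-2$ poles on the top, $H_1$ is the potential of at most ten other unit charges, and $\Delta H_2=4\re\partial b$. In $\chi(\cC)$, the derivative of $H$ along the axis is a sum of Poisson kernels, so it is at least $ck$ times the distance to the ends. By \eqref{eq:logphi}, $\|\nabla H_2\|^2\le C\Lambda$.

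\emph{Step 3: local form.} Let $d=\operatorname{diam}\chi(B(y,r))\le Cn^{-c}$. For a disc $B$ of radius at least $\delta r$, contained in $\{r/4<|x-y|<r/2\}$, put $E_v(B)=\log(\varphi(y)\|\nabla w\|_B)$. There is a harmonic polynomial $\pi_v$ of degree at most $C$ such that, for all these discs,
\begin{equation}\label{eq:poly}
\sup_{\chi(B/2)}\pi_v-C_\delta\le E_v(B)\le\sup_{\chi(B)}\pi_v+C_\delta .
\end{equation}
Indeed, by \eqref{eq:logphi} and quasisymmetry, the $L^2$ norm of $b$ on $B(\chi(y),2^jd)$ is at most $C2^{Cj}$. The part of $H_2$ generated by $b$ in $B(\chi(y),2d)$ has bounded energy and bounded mean on $B(\chi(y),d)$, hence bounded exponential means. The rest of $H_2$, and $H$, are harmonic there, with derivatives of order $j_0$ bounded by $Cd^{-j_0}$ if $j_0$ is a large constant. Take for $\pi_v$ their Taylor polynomial plus a constant. Up to a constant, $H_1$ is bounded above on $\chi(B)$, and has bounded means on the discs in $\chi(B)$ of radius comparable to $d$. The upper bound in \eqref{eq:poly} follows. The lower bound follows from Jensen's inequality on such discs.

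\emph{Step 4: a reference solution.} Let $u_0\ne0$ be a combination of the $G(\cdot,y^j)$, $j\le k+1$, vanishing at all $x^i$. Neither $u_0$ nor its map $\chi$ depends on $y$. Outside a set of $y$ of area $CK^{-6}$ we have
\[
\|\nabla H_2\|_{\chi(B(y,r))}\le K^3,\qquad d\ge rK^{-C_3}.
\]
The first bound is Chebyshev's inequality. For the second, the image under $\chi$ of the exceptional set has area $O(K^{-2C_3})$, and the Jacobian of $\chi^{-1}$ is in $L^{1+c}$. For the remaining $y$, the oscillation of $\pi_{u_0}$ on $\chi(B(y,r))$ is at least $ckdK^{-C}-CK^3$, which exceeds $K$ if $C_2$ is large. By \eqref{eq:poly}, after multiplying $u_0$ by a constant, there are admissible discs $B',B''$ of radius $cr$ with
\[
E_{u_0}(B')\le-cK,\qquad E_{u_0}(B'')\ge cK .
\]

Suppose that $B(y,r)\subset D$ for such a $y$. Then $0\le u\le G(\cdot,y)\le CK$ on $B(y,r)\setminus B(y,r/8)$, so $E_u\le C\log K$. The flux of $\sigma\varphi^2\nabla(u/\varphi)$ around $y$ has modulus $\varphi(y)$, so $E_u(B)\ge-C$ for some small disc in the middle of the annulus. By \eqref{eq:poly}, Harnack's inequality and the equivalence of norms on polynomials, $|\pi_u|\le C\log K$ on the image of $B(y,r)$. Hence $|E_u|\le C_\delta\log K$ on all admissible discs.

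Now take $v=u+u_0$. Both $E_v(B')$ and $E_v(B'/4)$ are $O(\log K)$, so the same argument gives $|\pi_v|\le C\log K$. This contradicts $E_v(B'')\ge cK-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minors}]
Take the $x^i$ at mutual distances at least $c/k$, and straight corridors of width $c/k$. A Harnack chain gives $m(0)\ge e^{-Ck^2}$ when the $y^j$ are in the middle halves of the corridors. This proves the lower bound.

On the lattice, let $\nu_j^\gamma\ge\nu_j$ be the eigenvalues with Dirichlet condition on $\gamma$, completed by $+\infty$. Then $\Theta_\gamma(z\rho)=\prod_j(1+z/\nu_j^\gamma)/(1+z/\nu_j)$. For $\re z\ge0$ each factor has modulus at most $1$. This gives the first inequality, and also
\begin{equation}\label{eq:prod}
|P(z)m(z\rho)|\le m(0)\,\mathbb E\prod_{j\le J}|1+z/\nu_j^\gamma| .
\end{equation}

Use a grid of squares of side comparable to $\Lambda_0^{-1/2}$. Call $Q$ empty if $3Q\subset\cC$ and $\gamma$ misses $2Q$. Let $S$ be a union of grid squares whose triples are disjoint and lie in $\cC$, with $|S|\ge2K^{-5}$. Put $V=\Lambda1_S$. By \eqref{eq:var} and Lemma~\ref{lem:diag}, $\mathbb E\,\Theta_\gamma(V)\le e^{-c\Lambda|S|}$ for small mesh.

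Suppose that all the squares of $S$ are empty. For $y\in Q\subset S$, the maximum principle and Harnack's inequality give $(G_{tV}-G_{tV}^\gamma)(y,y)\le CG_{tV}(x_Q,y)$, with $x_Q\in\partial(2Q)$ fixed. Moreover $\int V\,G_{tV}(x_Q,\cdot)\le\min(1/t,C\Lambda)$. So \eqref{eq:theta} gives $\Theta_\gamma(V)\ge e^{-CK\Lambda_0|S|}$. This event has therefore probability at most $e^{-c\Lambda|S|}\le e^{-cK^5\Lambda_0}$. There are at most $e^{C\Lambda_0}$ sets $S$. Hence, outside an event of probability $e^{-cK^5\Lambda_0}$, the empty squares have total area $O(K^{-5})$.

The product in \eqref{eq:prod} is always at most $e^{CK|z|}$, so the exceptional event contribut at most $1$ to the expectation when $|z|\le\Lambda_0$. Outside this event we argue as follows. If $3Q\subset\cC$ and $Q$ is not empty, a path crosses $3Q\setminus2Q$, so Poincar\'e's inequality holds on $3Q$ for functions vanishing on $\gamma$. Thus a normalized eigenfunction $v_j$ with $\nu_j^\gamma\le c\Lambda_0$ has half of its mass on a set of area $O(K^{-5})$, independent of $j$. Nash's heat kernel bound gives $\sum_{\nu_j^\gamma\le t}v_j^2\le Ct$ pointwise. It follows that $\nu^\gamma_j\ge cK^5j$ for these eigenvalues. They contribute $O(|z|K^{-4})$ to the logarithm of the product.

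The other eigenvalues are at least $c\max(j,\Lambda_0)$. For them we use $\log|1+\zeta|\le\re\zeta+|\zeta|^2/2$ and $\log(J/\Lambda_0)\le C\log K$. So the product is at most $e^{\Psi(z)}$. Letting the mesh tend to zero gives \eqref{eq:minors}.
\end{proof}

\section{A local substitute for flatness}\label{sec:flat}

In \cite{MRR1}, solutions of $L\phi+\mu\rho\phi=0$ are recovered from partial data by an entire function of $\mu$. Here we obtain an approximate recovery by a meromorphic function with few poles. Write $\mathbf j\phi=(\phi,\nabla\phi)$, and fix $\delta\in(0,1/2)$ with $\beta(1+\delta)<1$.

\begin{prop}\label{prop:flat}
Let $N\ge C$ and $R\ge e^3R_1$. Consider at most $N^3$ real solutions of $L\phi+\mu_\phi\rho\phi=0$ in $B_R$, with $0\le\mu_\phi\le N^{1+\delta}$. There is a meromorphic function $Y(\mu):L^2(B_1)^3\to L^2(B_{R_1})^3$ such that:
\begin{enumerate}
\item[(i)] $\|Y(\mu)\|\le e^{CN}$ for $\mu\in[0,N^{1+\delta}]$;
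\item[(ii)] $\|\mathbf j\phi-Y(\mu_\phi)\mathbf j\phi\|_{B_{R_1}}\le e^{-N}\|\phi\|_{B_R}$ for each $\phi$ of the family;
\item[(iii)] for $N\le\lambda\le N^{1+\delta}/2$ there are a number $D(\lambda)$ and a monic polynomial $q$ in $s=16(\mu-\lambda)/\lambda$, of degree at most $D(\lambda)$ and with roots in $|s|\le8$, such that $qY$ is holomorphic and bounded by $e^{CD(\lambda)}$ for $|s|\le2$;
\item[(iv)] $\sum D(\lambda)/\lambda\le C(\log\log N)^2$, when $\lambda$ runs over any geometric progression of ratio $1.01$ in this range.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the model.} Use the coordinates $(x_1,x_2)=(3+\log|x|,\arg x)$. By Fubini's theorem, choose $l\in[4+\log R_1,5+\log R_1]$ so that the conormal flux of each $\phi$ on $x_1=l$ has $L^2$ norm at most $N^3\|\phi\|_{B_R}$. On $\cC=(0,l)\times\T$, replace $(a,\rho)$ by $(I,1)$ where $x_1<1$. Let $\zeta$ be a cutoff equal to $0$ for $x_1\le2$ and to $1$ for $x_1\ge5/2$. Then $w=\zeta\phi$ solves
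\begin{equation}\label{eq:model}
Lw+\mu\rho w=g\ \text{ in }\cC,\qquad\text{with flux $0$ on the bottom and $h\in L^2(\T)$ on the top}.
\end{equation}
Here $g=[L,\zeta]\phi\in(H^1)'$ is a bounded linear function of $\mathbf j\phi|_{B_1}$. All the sources $g$ in \eqref{eq:model} are supported in $2\le x_1\le5/2$.

Let $n=\lceil C_4N\rceil$ with $C_4$ large, $\tau=e^{4n}$, and $Ow=(w(p_i))_{i\le n}$. For real $\mu$ and given $g$, let $(w^*,h^*)$ minimize
\[
\|h\|^2+\tau^2|Ow|^2
\]
among the solutions of \eqref{eq:model}. We let $Y(\mu)$ return the data where $x_1<5/2$, and $\mathbf jw^*$ where $x_1\ge5/2$.

\emph{Step 2: real $\mu$.} Let $0\le\mu\le N^{1+\delta}$, so that \eqref{eq:hautus} holds on $\cC$. For $x_1<1$, a solution of \eqref{eq:model} is $\sum c_j\cosh(x_1\sqrt{j^2-\mu})e^{ijx_2}$. For $|j|\ge n/2$ we have $|c_j|\le Ce^{-0.9|j|}\|w\|$. The other $c_j$ are determined by $Ow$, up to the aliasing of these. Hence
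\begin{equation}\label{eq:sample}
\|w\|_{\{x_1<0.1\}}\le e^n|Ow|+e^{-n/4}\|w\|,\qquad \|w\|_{H^1}\le e^{3n}|Ow|+Ce^N(\|g\|+\|h\|).
\end{equation}
The second estimate follows from the first and \eqref{eq:hautus}.

We also need \eqref{eq:hautus} with $\|w\|_{L^2({\rm top})}$ in place of $\|w\|_B$, and $e^{CN}$ in place of $e^N$. As in the proof of Lemma~\ref{lem:window}, it suffices to treat $w$ with spectrum in $[\mu-1,\mu+1]$. Extend $w$ to a longer cylinder by a function of $H^1$ norm at most $C\|w\|_{H^{1/2}({\rm top})}$, and apply \eqref{eq:hautus} there, with $B$ in the added part. By Meyers' estimate $\|w\|_{H^{1/2+c}({\rm top})}\le N^C\|w\|$, and interpolation gives the claim.

By duality, for each $g$ the system \eqref{eq:model} has a solution with $\|w\|_{H^1}+\|h\|\le e^{CN}\|g\|$. Together with \eqref{eq:sample}, this shows that the minimizer exists, is unique, is continuous in $\mu$, and satisfies (i).

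Let $\|\phi\|_{B_R}=1$. As $O(\zeta\phi)=0$, the minimum for the corresponding $g$ is at most $N^6$. So $v=\zeta\phi-w^*$ solves \eqref{eq:model} with $g=0$, $\|h\|\le2N^3$ and $|Ov|\le N^3/\tau$. By \eqref{eq:sample}, $\|v\|_{H^1}\le e^{2N}$ and $\|v\|_{\{x_1<0.1\}}\le e^{-n/5}$. A bounded number of applications of Proposition~\ref{prop:three}, with $W=0$, gives (ii) if $C_4$ is large.

\emph{Step 3: counting the poles.} Put $z=-1-\mu$ and $T=T(z)$. Away from the spectrum, let $w_g$ solve \eqref{eq:model} with $h=0$. Then
\[
h^*=-\tau^2T^t(1+\tau^2TT^t)^{-1}Ow_g,
\]
where $T^t$ is the transpose without conjugation. This formula extends $Y$ meromorphically. With $s_j$ the singular values of $T$, define
\[
Z=\det(1+\tau^2TT^t),\qquad Q=\prod_j(1+\tau^2s_j^2)=\sum_{k=0}^n\tau^{2k}\|{\wedge^k}T\|^2 .
\]
By Horn's inequality $|Z|\le Q$ and $\|(1+\tau^2TT^t)^{-1}\|\le Q/|Z|$. On the real axis $Z=Q$.

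The poles of $T$ are simple, and the rank of each residue is at most the multiplicity of the eigenvalue. So $P\,{\wedge^k}T$ is holomorphic for $|z|<3n^2$, and so is $P^2Z$ by the Cauchy--Binet formula. Therefore
\[
f_0=\log(|P|^2Q),\qquad f_1=\log|P^2Z|
\]
are subharmonic there. They satisfy $f_1\le f_0$, with equality on the real axis, and
\begin{equation}\label{eq:Ybound}
\log\|Y\|\le Cn+C\log^+(1/|\im z|)+f_0-f_1 .
\end{equation}

With $K$, $\Lambda_0$ and $\Psi$ as in Section~\ref{sec:paths}, we have for $|z|\le2n^2$
\begin{equation}\label{eq:three}
f_0(z)-f_0(0)\le
\begin{cases}
Cn^2&\text{always},\\
Cn+C|z|\log K&\text{if }\re z\ge0,\ |z|\ge\Lambda_0,\\
Cn+2\Psi(z)&\text{if }\re z\ge0,\ |z|\le\Lambda_0 .
\end{cases}
\end{equation}
Indeed $\log|P|\le C|z|\log(2+J/|z|)$ and $Q(0)\ge1$. The first line holds on a circle of radius between $2n^2$ and $3n^2$ at distance $c$ from the spectrum, hence inside it. For the other two, even orders are reduced to odd ones by $\|{\wedge^{k+1}}T\|\le\|T\|\,\|{\wedge^k}T\|$, and Proposition~\ref{prop:minors} applies. In the third line, the orders $k<n/K$ contribute at most $\tau^{2n/K}e^{CK\Lambda_0}$ to $|P|^2Q$. This is less than $Q(0)$, by the lower bound of that proposition for an odd $k$ close to $2n/K$.

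Apply the Poisson--Jensen formula at $0$ to $f_0$ and $f_1$, in the half-disc $\{\re z<n,\ |z-n|<n^2\}$. The arc has harmonic measure $O(1/n)$. On the diameter, harmonic measure is at most $n\,dy/(n^2+y^2)$, with $y=\im z$. By \eqref{eq:three}, the integrals of the Green function with pole $0$ against the Riesz measures $\sigma_0,\sigma_1$ of $f_0,f_1$ are at most $Cn\log^2K$. On the disc $\mathcal D=\{|\mu-\lambda|<\lambda/2\}$ this Green function is at least $cn/\lambda$. Hence (iv) holds with
\[
D(\lambda)=N+\sigma_0(\mathcal D)+\sigma_1(\mathcal D).
\]

Finally write $f_0-f_1=H-\mathcal G\sigma_0+\mathcal G\sigma_1$ in $\mathcal D$, where $\mathcal G$ is the Green potential of $\mathcal D$ and $H$ is harmonic. Since $f_0\ge f_1$, we have $H\ge0$. On the real diameter $H\le\mathcal G\sigma_0$, whose mean there is at most $CD(\lambda)$. By Harnack's inequality, $H\le CD(\lambda)$ on $\frac12\mathcal D$. Let $q$ have as roots the zeros of $P^2Z$ in $\mathcal D$. Then $\mathcal G\sigma_1+\log|q|\le CD(\lambda)$, and \eqref{eq:Ybound} gives
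\[
\log\|qY\|\le CD(\lambda)+C\log^+(1/|\im z|)\quad\text{on }\tfrac12\mathcal D .
\]
So $qY$ has no non-real pole there, and by (i) no real one. The sub-mean value inequality gives (iii).
\end{proof}

\section{Null controllability}\label{sec:null}

Fix a disc $\omega'\Subset\omega$ and put
\[
\lambda_k=1.01^k,\qquad S_k=16(A-\lambda_k)/\lambda_k,\qquad I_k=\{\mu:|\mu-\lambda_k|\le\lambda_k/32\}.
\]
Along a chain of discs, the precision $N$ required in Proposition~\ref{prop:flat} grows geometrically, while the numbers of poles only add up. A long thin chain therefore has few poles.

\begin{lem}\label{lem:main}
There are numbers $M_k\ge c\lambda_k/k^2$, with $\sum M_k/\lambda_k<\infty$, such that for large $k$ the following holds. If $f$ has spectrum in $I_k$, $\|f\|\le1$, and $\|S_k^if\|_{\omega'}\le e^{-M_k}$ for all $i\ge0$, then $\|f\|\le1/\lambda_k$.
\end{lem}

\begin{proof}
Let $\delta'=\delta/10$. For large $K$ of the form $(1+\delta')^j$, we treat together the $k$ with $e^K\le\lambda_k<e^{(1+\delta')K}$.

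\emph{Step 1: a tree of discs.} Let $\mathcal N_0$ be the center of $\omega'$. For $1\le i\le i_0$, let $\mathcal N_i$ be a maximal $r_i$-separated subset of $\overline\Omega$, where $r_i=r_0K^{-i/8}$. We fix $i_0$, independently of $K$, so that $r_{i_0}\le K^{-C_0-2}$.

Join each point of $\mathcal N_i$ to a point of $\mathcal N_{i-1}$ by a path in $\overline\Omega$ of length at most $Cr_{i-1}$. Along it place $O(K^{1/2})$ discs of radius $r_{i-1}K^{-1/2}$, each contained in the double of the preceding one. We get a tree of discs, rooted in $\frac12\omega'$, of depth $j_1\le CK^{1/2}$. The sum of the squared radii is at most
\[
C\sum_i r_i^{-2}K^{1/2}r_{i-1}^2K^{-1}\le CK^{-1/4}.
\]
Let $E$ be the part of $\Omega$ covered by the last discs, centered on $\mathcal N_{i_0}$. It contains the set of Lemma~\ref{lem:window} for $r=r_{i_0}$.

Let $N_*=\lfloor e^{(1-2\delta')K}\rfloor$. To each disc of depth $j$ apply Proposition~\ref{prop:flat}, in the chart (F2), with $N=N_*K^{j_1+1-j}\le e^{(1-\delta')K}$. The family consists of orthonormal eigenfunctions of $A$ with eigenvalues up to $2e^{(1+\delta')K}$. For a disc of radius $r$, we use (iii) with $\lambda=r^2\lambda_k$. Compose the operators along the branch leading to a last disc $B$, and call the result $Y_B$. By (i) and (ii), the error made at each disc stays negligible after the later amplifications. So for each eigenfunction of the family
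\begin{equation}\label{eq:tree}
\|\mathbf j\phi-Y_B(\mu_\phi)\mathbf j\phi\|_{B\cap\Omega}\le e^{-N_*}.
\end{equation}

Let $q_k$ be the product of the polynomials of all the discs. Let $D_k$ be $\lambda_k/K^2$ plus the sum of their numbers $D(r^2\lambda_k)$. Then $\deg q_k\le D_k$, each $q_kY_B$ is holomorphic and bounded by $e^{CD_k}$ for $|s|\le2$, and by (iv)
\[
\sum_kD_k/\lambda_k\le CK^{-1/4}\log^2K .
\]
Set $M_k=C_5D_k\log K$, with $C_5$ large. As $K$ runs over a geometric sequence, $\sum M_k/\lambda_k<\infty$. We now drop the index $k$.

\emph{Step 2: $q(S)f$ is small.} Let $g$ be holomorphic for $|s|\le2$. By Caccioppoli's inequality $\|\mathbf jS^if\|_{\frac12\omega'}\le C\lambda e^{-M}$. Expand $gqY_B$ in powers of $s$, and sum \eqref{eq:tree} over the $O(\lambda)$ eigenfunctions. This gives
\begin{equation}\label{eq:onE}
\|g(S)q(S)f\|_E\le e^{CD-M}\sup_{|s|\le2}|g|+\lambda e^{-N_*}\|g(S)q(S)f\| .
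\end{equation}
Let $\mu_0\in I$ be an eigenvalue, $W=K^2N_*$ and $t=(\mu-\mu_0)/W$. For $0\le i\le N_*$ put
\[
g_i=t^i\Bigl(\frac{\sin3t}{3t}\Bigr)^{N_*}.
\]
On the real axis $|g_i|\le1$ and $|g_{N_*}|\le3^{-N_*}$. For $|s|\le2$ we have $|g_i|\le e^{3D}$. Apply \eqref{eq:window} with $N=N_*$ to $g_0(S)q(S)f$, and use \eqref{eq:onE} for each $g_i$. The component of $q(S)f$ in the eigenspace of $\mu_0$ then has norm at most $e^{CD-M}+e^{-N_*/4}\|q(S)f\|$. Summing over $\mu_0$,
\begin{equation}\label{eq:q}
\|q(S)f\|\le e^{CD-M}<e^{-M/2}.
\end{equation}

\emph{Step 3: removing $q$.} Suppose that $\|f\|>1/\lambda$. Let $w=\lambda^{\beta-1}$ and $N=\lceil K^{C_0+1}\lambda^\beta\rceil$, so that $N\log\lambda\le D$. For $x\in[-\frac12,\frac12]$ put $S_x=(S-x)/w$. Let $v=p(S)f$, with $p$ monic of degree at most $D$ and with roots in $[-\frac12,\frac12]$. By hypothesis $\|S_x^iv\|_{\omega'}\le e^{CD-M}$ for $i\le N$. So \eqref{eq:window}, with $\mathcal N=\mathcal N_0$, shows that
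\begin{equation}\label{eq:spread}
\|v\|\ge e^{-M/2}\quad\Longrightarrow\quad\|S_x^Nv\|\ge e^{-N}\|v\| .
\end{equation}

Consider the monic orthogonal polynomials $p_d$ of the spectral measure of $S$ at $f$. Each minimizes $\|p(S)f\|$ among monic polynomials of its degree. By \eqref{eq:q} there is a least $d$, with $1\le d\le D$, such that $\|p_d(S)f\|<e^{-M/2}$. The roots of $p_d$ are the nodes of the Gauss quadrature, which is exact up to degree $2d-1$.

No $x$ has $N+1$ nodes within distance $w/3$. Otherwise let $p$ be $p_d$ with these $N+1$ factors removed. Then $\|v\|\ge e^{-M/2}$ by the choice of $d$, and quadrature gives $\|S_x^Nv\|\le3^{-N}\|v\|$, contradicting \eqref{eq:spread}.

Now let $x$ be a node of weight at least $\|f\|^2/d$. Let $p$ be $p_d$ without the factors of the nodes within $w/6$ of $x$. By the preceding paragraph, the $j$-th nearest remaining node is at distance at least $cjw/N\ge j/(\lambda K^C)$ from $x$. Since $\lambda/K^2\le D\le\lambda$, quadrature gives
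\[
\|v\|\ge\lambda^{-2}|p(x)|\ge K^{-CD}.
\]
On the other hand, the part of $v$ with spectrum in $|s-x|>w/3$ has norm at most $(6/w)^Ne^{-M/2}$. Hence
\[
\|S_x^Nv\|\le3^{-N}\|v\|+(6/w^2)^Ne^{-M/2}.
\]
For large $C_5$ this contradicts \eqref{eq:spread}.
\end{proof}

The last step is a form of the Lebeau--Robbiano argument \cite{LR}, with a summability condition in place of a power, as in \cite{DM}.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain, $\omega\subset\Omega$ a nonempty open set, and $T>0$. Let $a=a^t$ and $\rho$ be real measurable functions of $x$ satisfying \eqref{eq:ell}. There is $C_T$ such that, for every $\theta_0\in L^2(\Omega)$, some control with $\|u\|_{L^2((0,T)\times\omega)}\le C_T\|\theta_0\|$ steers \eqref{eq:heat}, with the homogeneous Dirichlet or Neumann condition, to $\theta(T)=0$.
\end{thm}

\begin{proof}
Let $\Pi_k$ be the spectral projector on $I_k'=\{|\mu-\lambda_k|\le\lambda_k/100\}$. We first show that, for some $C_6$ and all large $k$,
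\begin{equation}\label{eq:band}
\|v\|=1,\quad\sup_{0\le t\le C_6M_k/\lambda_k}\|e^{-tA}v\|_{\omega'}\le e^{-C_6M_k}\quad\Longrightarrow\quad\|\Pi_kv\|\le2/\lambda_k .
\end{equation}
Use the variable $\xi=e^{-\mu/\lambda_k}\in[0,1]$. The function $s=16(\mu-\lambda_k)/\lambda_k$ is holomorphic in $\xi$, with $|s|\le1$, on a fixed neighbourhood of the image of $I_k$. So each $s^i$ is within $e^{-2M_k}$ on $I_k$ of a polynomial $p_i(\xi)$ of degree at most $CM_k$, with $C$ independent of $i$. On $[0,1]$ we have $|p_i|\le e^{C'M_k}$.

A Bernstein polynomial of the indicator of an intermediate interval gives $\pi(\xi)$, of degree at most $C''M_k$ and with values in $[0,1]$, such that $\pi\ge1/2$ on $I_k'$ and $\pi\le e^{-(C'+2)M_k}$ outside $I_k$. Let $f=1_{I_k}(A)\pi(e^{-A/\lambda_k})v$. Then $S_k^if$ differs from $(p_i\pi)(e^{-A/\lambda_k})v$ by at most $2e^{-2M_k}$. The coefficients of $p_i\pi$ have absolute sum at most $e^{CM_k}$. For large $C_6$, Lemma~\ref{lem:main} applies to $f$ and gives \eqref{eq:band}.

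By duality and the parabolic Caccioppoli inequality, it suffices to bound $\|\theta(T)\|$ uniformly over the free solutions $\theta(t)=e^{-tA}\theta_0$ such that $\|\theta(t)\|_{\omega'}\le1$ for $T/4\le t\le T$. Let $y(t)=\log\|\theta(t)\|$, $v=\theta(t)/\|\theta(t)\|$ and $t\in[T/4,T/2]$. The mean of the spectral measure of $v$ is $-y'(t)$.

Choose $k_1$ so large that \eqref{eq:band} holds and $C_6M_k/\lambda_k\le T/2$ for $k\ge k_1$, and $\sum_{k\ge k_1}4\lambda_k^{-2}\le1/4$. There is $y_*$ such that $y(t)\ge y_*$ implies $\|1_{[0,\lambda_{k_1}]}(A)v\|\le1/2$. Otherwise a weak limit would give a nonzero free solution vanishing on $(0,T/2)\times\omega'$. By analyticity in time, an eigenfunction would vanish on $\omega'$, which Proposition~\ref{prop:three} excludes.

Put $y_k=y_*+C_6\sum_{j=k_1}^kM_j$. If $y(t)\ge y_k$, then by \eqref{eq:band} half of the spectral mass of $v$ lies above $\lambda_k$, so $-y'(t)\ge\lambda_k/2$. The time spent by $y$ above $y_k$, within $[T/4,T/2]$, is therefore at most
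\[
2C_6\sum_{j\ge k}M_{j+1}/\lambda_j .
\]
This is less than $T/4$ for some $k$ independent of $\theta_0$. Hence $y(T)\le y(T/2)\le y_k$.
\end{proof}

The theorem also covers the insulated rectangle $(0,b)\times(0,1)$ of \cite{MRR1}, filled with any material satisfying \eqref{eq:ell}. Apply a zero flux until time $T/2$, which brings the state into $H^1$. Reflect the state and the coefficients across $x_2=1$, and use Theorem~\ref{thm:main} on the doubled rectangle, with $\omega$ in the added half. The flux of this solution through $x_2=1$ is a boundary null control in $L^2\bigl(0,T;H^{1/2}(0,b)'\bigr)$.

\end{document}
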